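\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\bd}{bd}

\begin{document}
\title{Mean Lipschitz continuity of the value function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The usual criteria for the (directional) Lipschitz continuity of the value function of a parametric optimization problem restrict its abnormal multipliers. We show that a Lipschitz estimate holds in the mean without any condition on multipliers. The data are smooth, the constraint set is convex and semialgebraic, and we assume only restricted inf-compactness and metric subregularity jointly in the parameter and the decision variable. Then the oscillation of the truncated value function over balls of radius $t$ has integral $O(t)$, and the parameters at which its calmness modulus exceeds $\rho$ have measure $O(1/\rho)$. In particular it has bounded variation and the shadow prices are integrable. Any order of smoothness above $d+2$ suffices, where $d$ is the number of degrees of freedom, and the exponent $d+2$ cannot be lowered. For additive perturbations neither convexity nor a constraint qualification is needed, and we obtain an optimal tail bound for the exact penalty parameter.
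\end{abstract}
\maketitle

\section{Introduction}
Consider, for each value of a parameter $x\in\R^n$, the problem
\[
(P_x)\qquad \min_{y\in\R^m} f(x,y)\quad\text{s.t.}\quad P(x,y)\in\Gamma,
\]
where $f:\R^{n+m}\to\R$ and $P:\R^{n+m}\to\R^p$ are smooth and $\Gamma\subseteq\R^p$ is closed and semialgebraic. This format contains nonlinear, second-order cone and semidefinite programs. We write $\F(x)$ for the feasible set, $S(x)$ for the solution set and $V(x)$ for the optimal value, with $V(x)=+\infty$ when $\F(x)=\emptyset$.

A basic question of sensitivity analysis is whether a perturbation of size $t$ changes $V$ by $O(t)$. Gauvin and Dubeau \cite{GD} proved this for nonlinear programs under uniform compactness and the Mangasarian--Fromovitz constraint qualification (MFCQ), and Clarke \cite{Clarke} treated nonsmooth problems with additive perturbations. Bai and Ye \cite{BY} estimated the directional limiting and singular subdifferentials of $V$ under two much weaker hypotheses: directional restricted inf-compactness, and metric subregularity of the constraint system jointly in $(x,y)$. To conclude that $V$ is Lipschitz in a direction, they assume in addition that $V$ is continuous in that direction and that the directional abnormal multipliers contribute nothing \cite[Theorem 3.3]{BY}. Mao and Ye \cite{MY} study such estimates in Asplund spaces. Bolte, Pauwels and Traor\'e \cite{BPT} show that the multiplier formula gives a conservative field for definable data under Robinson's qualification.

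In a nonconvex problem a condition on the abnormal multipliers cannot be expected at all parameters. Components of the feasible set appear and disappear, and $V$ has jumps and infinite slopes. What is known in this situation is mostly qualitative. For additive perturbations a constraint qualification holds at almost every parameter \cite{SR}; see \cite{BHP,DIL,JHHZ} for recent results of this kind. These results do not control $V$ near the exceptional set, which may be a Cantor set even for $C^\infty$ data. They do not tell us whether $V$ has finite variation, or whether the multiplier at a random parameter has finite expectation. Those questions are easy in two cases: when all the data are semialgebraic, and when only inequalities are additively perturbed, so that $V$ is monotone (cf.\ \cite[Section 6.4]{Clarke}).

In this paper we show that, for convex $\Gamma$ and smooth enough data, the two hypotheses of Bai and Ye already imply a Lipschitz estimate in the mean. On a directional neighborhood $U$, the function $V_c:=\min\{V,c\}$, for some $c$ above the nominal optimal value, satisfies
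\begin{gather}
\int_{\{x\,\mid\,\B_{2t}(x)\subseteq U\}}\ \sup_{\|x'-x\|<t}|V_c(x')-V_c(x)|\,dx\le Ct,\label{i1}\\
\vol\Big\{x\in U\ \Big|\ \sup_{0<\|x'-x\|<\frac12\dist(x,\bd U)}\frac{|V_c(x')-V_c(x)|}{\|x'-x\|}>\rho\Big\}\le\frac C\rho\label{i2}
\end{gather}
for all $t,\rho>0$. The suprema are inside, so the perturbation may be the worst one for each $x$. It follows that $V_c$ has bounded variation and that the shadow prices are integrable. We need smoothness of order $s>d+2$, where $d\le m$ counts the degrees of freedom; for example, $d=m-q$ if there are $q$ independent equality constraints. We show that bounded variation can fail for every $s<d+2$, and that it can fail for $C^\infty$ data without metric subregularity. We do not settle the borderline case $s=d+2$.

We borrow from Yomdin \cite{Y83,YC} the method of replacing smooth data by Taylor polynomials on small balls and applying uniform semialgebraic bounds. His estimate of near-critical values gives tail bounds for multipliers, but with an exponent below one, which is not enough for integrability. The closest earlier results are those of Vitushkin \cite{Vit} and Yomdin \cite{Y85} on the average number of components of the fibers of a smooth map. Combined with slicing, they yield bounded variation for additively perturbed equality constraints with data of high smoothness. To our knowledge, the estimates \eqref{i1} and \eqref{i2}, their sharp order of smoothness, and their validity for metrically subregular systems are new. The proof has two steps. At each scale, the points at which the boundary of the epigraph has two transversal approximate normals form a set of codimension two. Away from this set, a deformation of mountain pass type confines the boundary to a bounded number of Lipschitz graphs.

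The paper is arranged as follows. Section 2 contains notation and preliminary results. Section 3 proves the main theorems and shows that their assumptions are needed. Section 4 treats nonlinear programs, additive perturbations and images of smooth maps.

\section{Preliminaries and preliminary results}
We denote by $\|\cdot\|$ the Euclidean norm, by $\B_t(x)$ the open ball and by $\overline\B_t(x)$ its closure. Lebesgue outer measure is $\vol$, and $\mathcal H^a$ is Hausdorff measure. The limiting normal cone to $\Gamma$ at $\gamma$ is $N_\Gamma(\gamma)$, and $\osc(W,B):=\sup_BW-\inf_BW$. The letter $C$ stands for constants that may change from line to line.

Let $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. A map is \emph{smooth of order $s$} if it is $C^k$ and its $k$th derivatives are locally $\alpha$-H\"older. In particular a $C^l$ map is smooth of every order $s\le l$.

\begin{defn}[Directional Neighborhood \cite{Gfr}]
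For $u\in\R^n$ and $\varepsilon,\delta>0$, let
\[
\mathcal V_{\varepsilon,\delta}(u):=\big\{z\in\B_\varepsilon(0)\ \big|\ \big\|\,\|u\|z-\|z\|u\,\big\|\le\delta\|z\|\|u\|\big\}.
\]
\end{defn}
For $u=0$ this set is a ball.

\begin{defn}[Metric Subregularity]
Let $G=\Phi^{-1}(\Theta)$. The system $\Phi(\xi)\in\Theta$ is metrically subregular at $\bar\xi\in G$ if there is $\kappa>0$ with $\dist(\xi,G)\le\kappa\dist(\Phi(\xi),\Theta)$ for all $\xi$ near $\bar\xi$.
\end{defn}
This property passes to nearby points of $G$. For $C^1$ maps and closed $\Theta$, it holds when $\nabla\Phi(\bar\xi)$ is surjective, and for nonlinear programs it holds under MFCQ \cite[Chapter 9]{RW}. It implies $N_G(\bar\xi)\subseteq\nabla\Phi(\bar\xi)^TN_\Theta(\Phi(\bar\xi))$ \cite[Theorem 4.1]{HJO}.

We measure regularity by the following quantity, which is modeled on the $n$-variation of Mal\'y \cite{Maly}.

\begin{defn}[Mean Lipschitz Continuity]\label{ml}
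Let $U\subseteq\R^n$ be open and bounded. A bounded function $W:U\to\R$ is mean Lipschitz on $U$, with constant $A$, if
\[
\sum_i t_i^{\,n-1}\osc(W,\B_{t_i}(x_i))\le A
\]
whenever the balls $\B_{2t_i}(x_i)$ are pairwise disjoint and contained in $U$.
\end{defn}

Every Lipschitz function has this property. The next proposition lists its consequences, including \eqref{i1} and \eqref{i2}.

\begin{prop}\label{cons}
Let $W$ be mean Lipschitz on $U$ with constant $A$. Put $U_t:=\{x\mid\B_{2t}(x)\subseteq U\}$ and
\[
\ell(x):=\sup\{\osc(W,\B_t(x))/t\mid t>0,\ x\in U_t\}.
\]
Then the following hold with $C$ depending only on $n$.
\begin{itemize}
\item[(i)] $\int_{U_t}\osc(W,\B_t(x))\,dx\le CAt$ for all $t>0$.
\item[(ii)] $\vol\{x\in U\mid\ell(x)>\rho\}\le CA/\rho$ for all $\rho>0$.
\item[(iii)] $W$ has bounded variation on $U$. It is Fr\'echet differentiable almost everywhere, and $\int_U\|\nabla W\|\le CA$.
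\item[(iv)] For each $0\le\theta\le1$, we have $\osc(W,\B_t(x))=O(t^\theta)$ as $t\downarrow0$ for $\mathcal H^{n-1+\theta}$-almost every $x\in U$.
\end{itemize}
\end{prop}
\begin{proof}
(i) The integrand is lower semicontinuous in $x$. For each $x$, the balls of radius $2t$ centered at the points of $(x+4t\mathbb Z^n)\cap U_t$ are disjoint. The sum of the integrand over these points is therefore at most $At^{1-n}$. Integrate over $x\in[0,4t)^n$.

(ii) Each $x$ with $\ell(x)>\rho$ has a radius $t$ with $x\in U_t$ and $\osc(W,\B_t(x))>\rho t$. By the Vitali covering lemma, a disjoint subfamily $\B_{2t_i}(x_i)$ has the property that the balls $\B_{10t_i}(x_i)$ cover the set. Moreover $\sum t_i^n\le A/\rho$.

(iii) By (ii), $\ell$ is finite almost everywhere. Hence $W$ is measurable, and Stepanov's theorem \cite[3.1.9]{Fed} gives its differentiability almost everywhere. By (i), the difference quotients $(W(x+tv)-W(x))/t$ with $\|v\|<1$ have $L^1(U_t)$ norm at most $CA$. So the distributional derivatives of $W$ are finite measures, and Fatou's lemma gives the integral bound.

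(iv) Let $\rho>0$. At an exceptional point there are arbitrarily small $t$ with $\osc(W,\B_t(x))>\rho t^\theta$. The covering argument in (ii) bounds the $\mathcal H^{n-1+\theta}$ measure of the exceptional set by $CA/\rho$. Let $\rho\to\infty$.
\end{proof}

A semialgebraic set or map has \emph{bounded complexity} if the number of variables, the number of polynomials and their degrees in some description of it are bounded by a constant. Below, this constant depends only on the dimensions, on $s$ and on the constraint set. It does not depend on the coefficients of the polynomials. We use the following standard facts, whose uniformity comes from treating the coefficients as additional variables \cite{vdD,YC}.
\begin{itemize}
\item[(S1)] Sets defined by a fixed first-order formula from sets of bounded complexity have bounded complexity. A set-valued map of bounded complexity with nonempty values has a selection of bounded complexity.
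\item[(S2)] A set of bounded complexity is a union of boundedly many cells of bounded complexity. It has boundedly many connected components, and they are path connected.
\item[(S3)] If $c$ is a map of bounded complexity from an interval into a ball of radius $\rho$, then $c$ is $C^1$ outside a finite set and $\int\|\dot c\|\le C\rho$. Indeed, each coordinate is monotone on each of boundedly many subintervals.
\end{itemize}
We also need the uniformization theorem \cite[Theorem 0.1]{BM}: a compact semialgebraic set is the image of a compact analytic manifold of the same dimension under an analytic map. Covering the manifold by coordinate cubes gives:
\begin{itemize}
\item[(S4)] A compact semialgebraic set of dimension $g$ is a finite union of images of $[-1,1]^g$ under $C^\infty$ maps defined on $\R^g$.
\end{itemize}

The next lemma is the only point in the proof of the main estimate where metric subregularity is used.

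\begin{lemma}\label{slope}
Let $\Phi:\R^N\to\R^l$ be smooth of order $2$ and let $\Theta$ be closed and convex. Suppose that $\Phi(\xi)\in\Theta$ is metrically subregular at each point of a compact set $K\subseteq G:=\Phi^{-1}(\Theta)$. Put $\psi:=\dist(\Phi(\cdot),\Theta)$. On $\{\psi>0\}$ the function $\psi$ has the locally Lipschitz gradient
\[
\nabla\psi(\xi)=\nabla\Phi(\xi)^T\lambda_0,\qquad\lambda_0:=\frac{\Phi(\xi)-\gamma}{\psi(\xi)}\in N_\Theta(\gamma),
\]
where $\gamma$ is the projection of $\Phi(\xi)$ onto $\Theta$. There is $\kappa>0$ such that $\|\nabla\psi(\xi)\|\ge1/\kappa$ for all $\xi\notin G$ in a neighborhood of $K$.
\end{lemma}
\begin{proof}
The first assertion follows from the formula for the gradient of the distance to a convex set. By compactness, $\dist(\xi,G)\le\kappa'\psi(\xi)$ near $K$ for one constant $\kappa'$. Let $\xi\notin G$ be near $K$, let $\xi'$ be a nearest point of $G$, and put $t=\|\xi-\xi'\|$. Convexity gives $\langle\lambda_0,\Phi(\xi')-\gamma\rangle\le0$. Hence
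\[
t/\kappa'\le\psi(\xi)\le\langle\lambda_0,\Phi(\xi)-\Phi(\xi')\rangle\le\|\nabla\psi(\xi)\|\,t+Ct^2 .
\]
For small $t$ we obtain the assertion with $\kappa=2\kappa'$.
\end{proof}

\section{Mean Lipschitz continuity of the value function}
Up to attainment of the infimum, the epigraph of $V$ is a projection of a set defined by a constraint system. We therefore begin with the boundary of such a projection.

Until the end of the proof of Proposition \ref{proj}, $\Phi,\Theta,G,K,\psi,\kappa$ are as in Lemma \ref{slope}. In addition, $\Theta$ is semialgebraic and $\Phi$ is smooth of order $s=k+\alpha\ge2$. The map $\pi:\R^N\to\R^D$ is the projection onto the first $D\ge2$ coordinates.

For $\xi_0\in K$ and $0<r\le1$, let $T$ be the Taylor polynomial of $\Phi$ at $\xi_0$ of degree $k$, and put
\[
\eta:=r^s .
\]
There is $L\ge1$, independent of $\xi_0$ and $r$, such that
\begin{equation}\label{taylor}
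\|\Phi-T\|\le L\eta,\qquad\|\nabla\Phi-\nabla T\|\le L\eta/r\qquad\text{on }\overline\B_{3r}(\xi_0).
\end{equation}

\begin{defn}[Approximate Normal]
Let $a\ge1$. A unit vector $\nu\in\R^D$ is an $a$-normal at $w\in\R^D$, relative to $(\xi_0,r)$, if there are $\xi\in\overline\B_{3r}(\xi_0)$, $\gamma\in\Theta$ and $\lambda\in N_\Theta(\gamma)$ such that
\begin{equation}\label{an}
\begin{gathered}
\|\pi\xi-w\|\le a\eta,\qquad\|T(\xi)-\gamma\|\le a\eta,\qquad\|\lambda\|\le a,\\
\|\pi^T\nu-\nabla T(\xi)^T\lambda\|\le a\eta/r .
\end{gathered}
\end{equation}
We denote by $Z_a(\xi_0,r)$ the set of points $w$ that have two $a$-normals $\nu_1,\nu_2$ with $|\langle\nu_1,\nu_2\rangle|\le1/\sqrt2$.
\end{defn}

The first lemma shows that, at resolution $\eta$, this set has codimension two.

\begin{lemma}\label{two}
The set $Z_a(\xi_0,r)$ can be covered by $C(r/\eta)^{D-2}$ balls of radius $\eta$, where $C$ is independent of $\xi_0$ and $r$.
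\end{lemma}
\begin{proof}
The $\eta$-neighborhood of $Z_a$ lies in $Z_{a+1}$. By considering a maximal $\eta$-separated subset of $Z_a$, it suffices to prove that, for each $a$,
\begin{equation}\label{volZ}
\vol Z_a(\xi_0,r)\le C\eta^2r^{D-2}.
\end{equation}

Choose finitely many pairs $(e_1,e_2)$ of unit vectors with $|\langle e_1,e_2\rangle|\le1/\sqrt2$, so that every pair $(\nu_1,\nu_2)$ with this property satisfies $\|\nu_i-e_i\|\le1/8$, $i=1,2$, for one of them. Fix one pair and let $Z'$ be the corresponding part of $Z_a$. For $v$ in the plane $H:=\operatorname{span}\{e_1,e_2\}$ we have $|\langle e_1,v\rangle|+|\langle e_2,v\rangle|\ge\|v\|/2$, and therefore
\begin{equation}\label{trans}
|\langle\nu_1,v\rangle|+|\langle\nu_2,v\rangle|\ge\|v\|/4 .
\end{equation}

Let $\Pi$ be a translate of $H$. By (S1), $Z'\cap\Pi$ has bounded complexity. Let $w(\tau)$ be a curve of bounded complexity in $Z'\cap\Pi$. By (S1) we can select the two normals along it, together with their witnesses in \eqref{an}, as functions of $\tau$ of bounded complexity.

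Let $(\nu,\xi,\gamma,\lambda)$ be either of these two selections. The function $\tau'\mapsto\langle\lambda(\tau),\gamma(\tau')\rangle$ is maximal at $\tau'=\tau$, so $\langle\lambda,\dot\gamma\rangle=0$ outside a finite set. Consequently
\[
\langle\nu,\dot w\rangle=\Big\langle\nu,\frac d{d\tau}(w-\pi\xi)\Big\rangle+\big\langle\pi^T\nu-\nabla T(\xi)^T\lambda,\dot\xi\big\rangle+\Big\langle\lambda,\frac d{d\tau}(T(\xi)-\gamma)\Big\rangle .
\]
The curves $w-\pi\xi$ and $T(\xi)-\gamma$ stay in balls of radius $a\eta$, and $\xi$ stays in a ball of radius $3r$. By (S3) and \eqref{an}, each of the three terms has $L^1$ norm at most $C\eta$. Now \eqref{trans} gives
\begin{equation}\label{length}
\int\|\dot w\|\,d\tau\le C\eta .
\end{equation}

Decompose $Z'\cap\Pi$ into boundedly many cells, using orthonormal coordinates on $\Pi$. An open cell has the form $\{\tau_1<\tau<\tau_2,\ g_1(\tau)<\tau'<g_2(\tau)\}$. Applying \eqref{length} to the graph of $(g_1+g_2)/2$ gives $\tau_2-\tau_1\le C\eta$. Applying it to the vertical segments gives $g_2-g_1\le C\eta$. Thus $Z'\cap\Pi$ has area at most $C\eta^2$. Since $Z'$ lies in a ball of radius $(3+a)r$, Fubini's theorem gives \eqref{volZ}.
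\end{proof}

The second lemma describes the boundary away from $Z_a$. Its conclusion is exact, although its hypothesis involves only the Taylor polynomial. By a \emph{Lipschitz graph} we mean the graph of a $1$-Lipschitz function on a subset of a hyperplane of $\R^D$.

\begin{lemma}\label{sheets}
There are $a\ge1$, $r_0\in(0,1]$ and an integer $J$ with the following property. If $\xi_0\in K$, $0<r\le r_0$ and $w_0\notin Z_a(\xi_0,r)$, then
\[
\bd\pi(G)\ \cap\ \pi\big(G\cap\overline\B_r(\xi_0)\big)\ \cap\ \overline\B_\eta(w_0)
\]
is a union of at most $J$ Lipschitz graphs.
\end{lemma}
\begin{proof}
Put $b:=2(5+2\kappa L)$ and $a:=2b+3\kappa(L+1)+L+4$. Take $r_0<1/(2b)$ so small that the gradient bound of Lemma \ref{slope} holds within distance $4r_0$ of $K$. Then $2b\eta<r$.

If $w_0$ has an $a$-normal, call it $e$. Otherwise let $e$ be any unit vector. Since $w_0\notin Z_a(\xi_0,r)$,
\begin{equation}\label{vert}
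|\langle\nu,e\rangle|>1/\sqrt2\quad\text{for every $a$-normal $\nu$ at $w_0$.}
\end{equation}
Write $w=w'+w_ee$ with $w'\perp e$, and write $w\prec\tilde w$ if $\|\tilde w'-w'\|<\tilde w_e-w_e$. Consider the set
\[
M:=\{\xi\in\overline\B_r(\xi_0)\mid\|\pi\xi-w_0\|\le\eta,\ \dist(T(\xi),\Theta)\le L\eta\}.
\]
By \eqref{taylor}, $M$ contains every $\xi\in G\cap\overline\B_r(\xi_0)$ with $\|\pi\xi-w_0\|\le\eta$, and $\psi\le2L\eta$ on $M$. By (S2), $M$ has boundedly many components.

\smallskip
\noindent\emph{Claim.} If $\xi_-,\xi_+\in G$ lie in the same component of $M$ and $\pi\xi_-\prec w^*\prec\pi\xi_+$, then $w^*\in\pi(G)$.
\smallskip

Assume the claim for the moment. Let $X$ be the set of boundary points of $\pi(G)$ that have a preimage in $G$ belonging to a given component of $M$. The set $X$ has no chain $w_1\prec w_2\prec w_3$. Otherwise the open set $\{w\mid w_1\prec w\prec w_3\}$ would be a neighborhood of $w_2$ contained in $\pi(G)$. So the minimal elements of $X$ and its remaining elements form two sets, neither of which contains a pair $w\prec\tilde w$. On each of them $|w_e-\tilde w_e|\le\|w'-\tilde w'\|$, and the lemma follows.

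We now prove the claim. Its hypothesis gives $\|w^*-\pi\xi_-\|\le2\sqrt2\,\eta$, so $\|w^*-w_0\|\le4\eta$. Define
\[
\varrho(\xi):=\|(\pi\xi-w^*)'\|,\qquad\zeta(\xi):=(\pi\xi-w^*)_e,\qquad\phi_\pm:=\varrho\pm\zeta .
\]
Then $\phi_+(\xi_-)<0$ and $\phi_-(\xi_+)<0$. Fix $0<\delta<\eta$ and a path in $M$ from $\xi_-$ to $\xi_+$. We deform this path twice.

\emph{Step 1: making the path almost feasible.} Move each point $\xi$ of the path with $\psi(\xi)>\delta$ along the flow of $-\nabla\psi/\|\nabla\psi\|^2$ for the time $\psi(\xi)-\delta$, and leave the other points fixed. By Lemma \ref{slope} this operation is continuous and moves points by at most $2\kappa L\eta<r$. The new path has the same endpoints and lies in $\overline\B_{2r}(\xi_0)$. On it,
\[
\psi\le\delta,\qquad\max\{\phi_+,\phi_-\}=\varrho+|\zeta|\le\sqrt2\,(5+2\kappa L)\eta\le b\eta .
\]

\emph{Step 2: a descent direction.} Consider the compact set
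\[
R:=\{\xi\in\overline\B_{3r}(\xi_0)\mid\psi(\xi)\le\delta,\ \max\{\phi_+(\xi),\phi_-(\xi)\}\le b\eta,\ \varrho(\xi)\ge\delta\}.
\]
We show that each $\xi\in R$ admits a vector $v$ with
\begin{equation}\label{desc}
\|v\|<\frac r{b\eta},\qquad\langle\nabla\phi_\pm(\xi),v\rangle<-1,\qquad\langle\nabla\psi(\xi),v\rangle<0\ \text{ if }\psi(\xi)=\delta .
\end{equation}
Let $\hat w:=(\pi\xi-w^*)'/\varrho(\xi)$. The segment joining $\nabla\phi_+(\xi)$ and $\nabla\phi_-(\xi)$ is $\{\pi^T(\hat w+\tau e)\mid|\tau|\le1\}$. If $\psi(\xi)=\delta$, add to it the ray $\R_+\nabla\psi(\xi)$. Let
\[
g=\pi^T(\hat w+\tau e)+\mu\nabla\psi(\xi),\qquad\mu\ge0,
\]
be the point of least norm in the resulting closed convex set. The second term is absent if $\psi(\xi)<\delta$.

Suppose that $\|g\|\le2b\eta/r$. Then $\|g\|<1$, whereas $\|\pi^T(\hat w+\tau e)\|=\sqrt{1+\tau^2}\in[1,\sqrt2]$. Hence $\psi(\xi)=\delta$ and, by Lemma \ref{slope}, $0<\mu\le3\kappa$. With $\gamma$ and $\lambda_0$ as in that lemma, put
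\[
\nu:=-\frac{\hat w+\tau e}{\sqrt{1+\tau^2}},\qquad\lambda:=\frac{\mu\lambda_0}{\sqrt{1+\tau^2}} .
\]
Then $\|\lambda\|\le3\kappa$ and $\|\pi\xi-w_0\|\le(b+4)\eta$. By \eqref{taylor},
\[
\|T(\xi)-\gamma\|\le(L+1)\eta,\qquad\|\pi^T\nu-\nabla T(\xi)^T\lambda\|\le(2b+3\kappa L)\eta/r .
\]
So $\nu$ is an $a$-normal at $w_0$ with $|\langle\nu,e\rangle|\le1/\sqrt2$. This contradicts \eqref{vert}.

Therefore $\|g\|>2b\eta/r$. Every point $g'$ of the convex set satisfies $\langle g',g\rangle\ge\|g\|^2$. Hence $v=-\frac32g/\|g\|^2$ satisfies the first two conditions of \eqref{desc}, and $\langle\nabla\psi(\xi),v\rangle\le0$ if $\psi(\xi)=\delta$. In that case we subtract a small positive multiple of $\nabla\psi(\xi)\ne0$ to obtain the third condition.

\emph{Step 3: moving the path to the axis.} The conditions \eqref{desc} are open in $\xi$ and convex in $v$. A partition of unity therefore gives a smooth, compactly supported vector field $v(\cdot)$ that satisfies \eqref{desc} on $R$ and has norm at most $r/(b\eta)$ everywhere. Take a smooth function $\chi:\R\to[0,1]$ that vanishes exactly on $(-\infty,\delta]$ and equals $1$ on $[2\delta,\infty)$. Apply the flow of $\chi(\varrho(\xi))v(\xi)$ to the path of Step 1 for the time $b\eta$.

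Points with $\varrho\le\delta$ do not move. By uniqueness of trajectories, the other points never reach $\{\varrho\le\delta\}$. They move by at most $r$, so they stay in $\overline\B_{3r}(\xi_0)$. They also stay in $R$: at a point of $R$ with $\varrho>\delta$, both $\phi_+$ and $\phi_-$ strictly decrease, and so does $\psi$ if $\psi=\delta$. Along their trajectories,
\[
\dot\varrho=\tfrac12(\dot\phi_++\dot\phi_-)\le-\chi(\varrho).
\]
Since initially $\varrho\le b\eta$, we have $\varrho\le2\delta$ on the whole final path.

The functions $\phi_\pm$ have not increased. Hence $\zeta<0$ at one end of the final path and $\zeta>0$ at the other, and some point $\xi_\delta$ of it has $\zeta(\xi_\delta)=0$. Thus
\[
\xi_\delta\in\overline\B_{3r}(\xi_0),\qquad\psi(\xi_\delta)\le\delta,\qquad\|\pi\xi_\delta-w^*\|\le2\delta .
\]
Any cluster point of $\xi_\delta$ as $\delta\downarrow0$ belongs to $G$ and projects to $w^*$. This proves the claim.
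\end{proof}

We now combine the two lemmas over all scales.

\begin{prop}\label{proj}
Suppose that $K$ can be covered by $O(r^{-\sigma})$ balls of radius $r$ as $r\downarrow0$, and that $s>\sigma-D+2$. Then for each $\bar t>0$ there is $C$ such that
\[
\sum_it_i^{\,D-1}\le C
\]
for every family of pairwise disjoint balls $\B_{t_i}(w_i)$ with $t_i\le\bar t$ and $w_i\in\pi(K)\cap\bd\pi(G)$.
\end{prop}
\begin{proof}
Take $a,r_0,J$ from Lemma \ref{sheets}, and put $r_j:=2^{-j}r_0$ and $\eta_j:=r_j^s$. Let $K_j$ be a maximal $r_j$-separated subset of $K$. It has at most $Cr_j^{-\sigma}$ points. Write $w_i=\pi\xi_i$ with $\xi_i\in K$, and choose $\xi_{i,j}\in K_j$ with $\|\xi_i-\xi_{i,j}\|\le r_j$. Define the \emph{level} of $i$ as the least $j\ge0$ such that
\[
t_i\ge\eta_j\qquad\text{or}\qquad w_i\notin Z_a(\xi_{i,j},r_j).
\]

An index of level $j\ge1$ satisfies $t_i<2^s\eta_j$ and $w_i\in Z_a(\xi_{i,j-1},r_{j-1})$. By Lemma \ref{two}, each set $Z_a(\xi,r_{j-1})$ with $\xi\in K_{j-1}$ is covered by $C(r_j/\eta_j)^{D-2}$ balls of radius $\eta_j/2$. Sort the indices of level $j$ into groups according to $\xi_{i,j-1}$, $\xi_{i,j}$ and a covering ball that contains $w_i$. For given $\xi_{i,j-1}$ there are boundedly many choices of $\xi_{i,j}$. So the number of groups is at most
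\begin{equation}\label{groups}
Cr_j^{-\sigma}(r_j/\eta_j)^{D-2}.
\end{equation}
At level $0$ we group according to $\xi_{i,0}$ and a fixed finite cover of $\pi(K)$ by balls of radius $\eta_0/2$. After enlarging $C$, the bound \eqref{groups} and the inequality $t_i\le C\eta_j$ hold at every level.

Consider one group of level $j$. Its centers are within distance $\eta_j$ of each other, so at most one of its indices has $t_i\ge\eta_j$. Each of its other indices has $w_i\notin Z_a(\xi_{i,j},r_j)$. Apply Lemma \ref{sheets} with one of these centers as $w_0$. It shows that they all lie on $J$ Lipschitz graphs.

For centers on one graph, let $w_i'$ denote their projections onto its hyperplane. The $(D-1)$-dimensional balls with centers $w_i'$ and radii $t_i/\sqrt2$ are disjoint, and they lie in a ball of radius $2\eta_j$. Hence the whole group contributes at most $C\eta_j^{D-1}$ to the sum. By \eqref{groups},
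\[
\sum_it_i^{\,D-1}\le C\sum_{j\ge0}r_j^{D-2-\sigma}\eta_j=C\sum_{j\ge0}r_j^{\,s-(\sigma-D+2)}<\infty .\qedhere
\]
\end{proof}

We return to problem $(P_x)$. Recall that $\Gamma$ is closed and semialgebraic and that $V_c=\min\{V,c\}$.

\begin{defn}[Admissible Point]
Let $d\ge0$ be an integer. A point $(x,y)\in\gph\F$ is $d$-admissible if one of the following holds.
\begin{itemize}
\item[(A)] $\Gamma$ is convex, the system $P\in\Gamma$ is metrically subregular at $(x,y)$ with respect to both variables, and near $(x,y)$ the set $\gph\F$ lies in a $C^1$ submanifold of dimension at most $n+d$.
\item[(B)] The full Jacobian $\nabla P(x,y)$ has rank $p$, and $m+\dim\Gamma-p\le d$.
\end{itemize}
\end{defn}
The dimension requirements are always met with $d=m$. The $d$-admissible points form a relatively open subset of $\gph\F$. Neither condition asks for a constraint qualification for $(P_x)$ with $x$ fixed.

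\begin{thm}\label{main}
Let $f$ and $P$ be smooth of order $s>d+2$. Let $U\subseteq\R^n$ be open and bounded, and let $c\in\R$. Suppose that there is a compact set $Y\subseteq\gph\F$ of $d$-admissible points such that every $x\in U$ with $V(x)<c$ has a solution $y\in S(x)$ with $(x,y)\in Y$. Then $V_c$ is mean Lipschitz on $U$.
\end{thm}
\begin{proof}
By the compactness of $Y$, the function $V_c$ is bounded on $U$, and $\{x\in U\mid V(x)\le z\}$ is closed in $U$ for each $z<c$. Put
\begin{align*}
E&:=\{(x,z)\mid f(x,y)\le z\text{ for some }y\in\F(x)\},\\
\Sigma&:=\{(x,z)\in\bd E\mid f(x,y)\le z\le c\text{ for some $y$ with }(x,y)\in Y\}.
\end{align*}
We first show that
\begin{equation}\label{pack}
\sum_it_i^{\,n}\le C
\end{equation}
for disjoint balls in $\R^{n+1}$ that are centered on $\Sigma$ and have radii $t_i\le\operatorname{diam}U$. This property is preserved under finite unions of the sets of centers. Since $Y$ is a finite union of compact sets on each of which either (A) or (B) holds, we may treat the two cases separately. In both, $\pi$ is the projection onto $(x,z)$ and $D=n+1$.

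In case (A), let
\begin{gather*}
\Phi(x,z,y):=(f(x,y)-z,\ P(x,y)),\qquad\Theta:=\R_-\times\Gamma,\\
K:=\{(x,z,y)\mid(x,y)\in Y,\ f(x,y)\le z\le c\}.
\end{gather*}
This system is metrically subregular on $K$. Indeed, we can first move $(x,y)$ to a nearest point $(x',y')$ of $\gph\F$ and then replace $z$ by $\max\{z,f(x',y')\}$. The set $K$ is covered by $O(r^{-\sigma})$ balls of radius $r$, with $\sigma=n+d+1$. Thus $\sigma-D+2=d+2<s$. Since $\pi(G)=E$, Proposition \ref{proj} gives \eqref{pack}.

In case (B), choose a compact semialgebraic set between $P(Y)$ and $\Gamma$. By (S4) it is a finite union of sets $\gamma_j([-1,1]^g)$, with $g\le\dim\Gamma$. For each $j$ let
\begin{gather*}
\Phi_j(x,z,y,\beta):=(f(x,y)-z,\ P(x,y)-\gamma_j(\beta),\ \beta),\\
\Theta:=\R_-\times\{0\}^p\times[-1,1]^g,\qquad G_j:=\Phi_j^{-1}(\Theta).
\end{gather*}
Let $K^j$ be the compact set of points of $G_j$ with $(x,y)\in Y$ and $z\le c$. On $K^j$ the Jacobian of $\Phi_j$ is surjective, so the system is metrically subregular there. Near $K^j$, the equation $P(x,y)=\gamma_j(\beta)$ defines a $C^1$ manifold of dimension $n+1+m+g-p\le n+d+1$. So Proposition \ref{proj} applies for each $j$. Every point of $\Sigma$ lies in some $\pi(K^j)$. It is then a boundary point of $\pi(G_j)$, because $\pi(G_j)\subseteq E$. This gives \eqref{pack}.

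Now let the balls $\B_{2t_i}(x_i)\subseteq U$ be disjoint. Put $B_i:=\B_{t_i}(x_i)$ and $\omega_i:=\osc(V_c,B_i)$. Let $z$ lie strictly between the infimum and the supremum of $V_c$ on $B_i$. The set $\{x\in B_i\mid V(x)\le z\}$ is a nonempty, proper and relatively closed subset of $B_i$. It therefore contains a point $x$ that is a limit of points where $V>z$. For this point, $(x,z)\in\Sigma$.

We can choose $\lceil\omega_i/(2t_i)\rceil$ such levels $z$ at mutual distances at least $2t_i$. The balls of radius $t_i$ centered at the resulting points of $\Sigma$ lie over $\B_{2t_i}(x_i)$, so they are pairwise disjoint as $i$ and $z$ vary. By \eqref{pack},
\[
\sum_it_i^{\,n-1}\omega_i\le2\sum_i\Big\lceil\frac{\omega_i}{2t_i}\Big\rceil t_i^{\,n}\le C .\qedhere
\]
\end{proof}

To state the directional form of the theorem, we recall two notions used in \cite{BY}.

\begin{defn}[Directional Restricted Inf-compactness]
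This condition holds at $\bar x$ in direction $u$, with compact set $\Omega_u\subseteq\R^m$, if $V(\bar x)$ is finite and there are $\varepsilon,\delta>0$ such that $S(x)$ meets $\Omega_u$ whenever $x\in\bar x+\mathcal V_{\varepsilon,\delta}(u)$ and $V(x)<V(\bar x)+\varepsilon$.
\end{defn}

\begin{defn}[Directional Solution]
The set $S(\bar x;u)$ consists of the points $y\in S(\bar x)$ that are limits of solutions $y^k\in S(\bar x+t_ku^k)$, for some $t_k\downarrow0$ and $u^k\to u$.
\end{defn}

\begin{thm}\label{dir}
Let $u\in\R^n$, and let $f$ and $P$ be smooth of order $s>d+2$. Suppose that restricted inf-compactness holds at $\bar x$ in direction $u$ with compact set $\Omega_u$, and that $(\bar x,y)$ is $d$-admissible for each $y\in S(\bar x;u)\cap\Omega_u$. Then there are $\varepsilon,\delta>0$ such that $\min\{V,V(\bar x)+\varepsilon\}$ is mean Lipschitz on the interior of $\bar x+\mathcal V_{\varepsilon,\delta}(u)$.
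\end{thm}
\begin{proof}
Let $U^k$ be the interior of $\bar x+\mathcal V_{1/k,1/k}(u)$, and let $Y_k$ be the closure of
\[
\{(x,y)\mid x\in U^k,\ V(x)<V(\bar x)+1/k,\ y\in S(x)\cap\Omega_u\}.
\]
The sets $Y_k$ are decreasing compact subsets of $\gph\F$. A point of their intersection has the form $(\bar x,y)$ and is a limit of points $(x^k,y^k)$ taken from the displayed sets. Then $y\in\F(\bar x)\cap\Omega_u$ and $f(\bar x,y)\le V(\bar x)$, so $y\in S(\bar x)$. Along a subsequence, $x^k=\bar x+t_ku^k$ with $t_k\downarrow0$ and $u^k\to u$. Hence $y\in S(\bar x;u)\cap\Omega_u$.

Admissibility is an open condition, so all points of $Y_k$ are $d$-admissible for large $k$. For such $k$, apply Theorem \ref{main} with $U=U^k$, $Y=Y_k$ and $c=V(\bar x)+1/k$.
\end{proof}

\begin{remark}
For convex $\Gamma$ and $d=m$, Theorem \ref{dir} assumes, besides smoothness and semialgebraicity, only the restricted inf-compactness and metric subregularity of \cite[Theorem 3.1(i)]{BY}. The directional continuity and the multiplier condition of \cite[Theorem 3.3(i)]{BY} are not needed. If $V$ is continuous at $\bar x$ in direction $u$, the truncation can be removed by shrinking the neighborhood.
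\end{remark}

\begin{remark}
Suppose that $\Gamma$ is a finite union of closed convex semialgebraic sets, and that each piece satisfies (A) at the points of $Y$ feasible for it. Then Theorem \ref{main} still holds, since the proof for (A) applies to each piece and the pieces are combined as in case (B). We do not know whether metric subregularity of the whole system suffices for a general nonconvex $\Gamma$.
\end{remark}

\begin{cor}\label{price}
Under the assumptions of Theorem \ref{main}, $V$ is differentiable at almost every point of $U':=\{x\in U\mid V(x)<c\}$, and $\int_{U'}\|\nabla V\|<\infty$. At each such point $x$, and for every $y\in S(x)$ with $(x,y)\in Y$, there is $\lambda\in N_\Gamma(P(x,y))$ with
\[
\nabla V(x)=\nabla_xf(x,y)+\nabla_xP(x,y)^T\lambda,\qquad0=\nabla_yf(x,y)+\nabla_yP(x,y)^T\lambda .
\]
\end{cor}
\begin{proof}
If $V_c$ is differentiable at $x\in U'$, then $V=V_c$ near $x$. So the first assertion follows from Proposition \ref{cons}(iii). The point $(x,y)$ minimizes $f-V$ over $\gph\F$, and hence $(\nabla V(x),0)-\nabla f(x,y)\in N_{\gph\F}(x,y)$. Both (A) and (B) imply metric subregularity, so this cone lies in $\nabla P(x,y)^TN_\Gamma(P(x,y))$.
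\end{proof}

The following example shows that the exponent $d+2$ is optimal for every $d\ge0$ and $n\ge2$.

\begin{example}\label{sharp}
Let $k:=d+2$, $m:=n+d$ and $1<s<s'<k$. Put $r_j:=c_0j^{-1/s'}$. For small $c_0>0$ the sum $\sum r_j^k$ is small, so $[-1,1]^k$ contains pairwise disjoint closed balls $\overline\B_{r_j}(a_j)$. To find them, pack dyadic cubes in decreasing order of size.

Let $\chi(v):=\exp(1-1/(1-\|v\|^2))$ for $\|v\|<1$. Define $h_0:\R^k\to\R^2$ by
\[
h_0(a_j+r_jv):=\frac{\chi(v)}j\,\Big(1,\ 2^{-j}\big(1+\tfrac14v_1\big)\Big)\qquad(\|v\|<1),
\]
and put $h_0:=0$ outside these balls. The $j$th bump has norm $O(j^{-1}r_j^{-s})=O(r_j^{s'-s})$ in the H\"older space of order $s$. Hence $h_0$ is smooth of order $s$. Consider the problem
\[
\min_y\ 0\quad\text{s.t.}\quad\big(h_0(y_1,\dots,y_k),\,y_{k+1},\dots,y_m\big)=x,\quad y\in[-1,1]^m .
\]
Every feasible point satisfies (A) with this $d$. The function $V_1$ equals $0$ at feasible parameters and $1$ elsewhere.

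The $j$th ball is mapped into the sector $\{\frac34 2^{-j}x_1\le x_2\le\frac54 2^{-j}x_1\}$, and these sectors meet only at the origin. For $0<x_1<1/j$, the level set $\{\chi=jx_1\}$ is a sphere of dimension $k-1\ge1$. Its image is a nondegenerate interval in the direction of the $x_2$-axis. Therefore, along a line in that direction with small $x_1>0$ and $|x_3|,\dots,|x_n|\le1$, the function $V_1$ has essential variation at least $1/x_1-1$, and all of it occurs where $0\le x_2\le x_1$.

This lower bound is not integrable near $x_1=0$. The variation in a direction is the integral of the essential variations along the lines in that direction \cite[Section 3.11]{AFP}. So $V_1$ does not have bounded variation on any neighborhood of the origin.
\end{example}

Metric subregularity cannot be dropped, even for $C^\infty$ data.

\begin{example}
Let $g\ge0$ be a $C^\infty$ function on $\R$ that vanishes exactly on a Cantor set of positive measure. The problem
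\[
\min_y\ y\quad\text{s.t.}\quad(1-y)g(x)\le0,\quad0\le y\le1
\]
has $V=0$ on the Cantor set and $V=1$ elsewhere. Thus $V$ is discontinuous on a set of positive measure.
\end{example}

The last example shows that the integrability in Corollary \ref{price} cannot be improved, and that Theorem \ref{main} does not come from a corresponding property of the feasible map.

\begin{example}
(i) Minimize $y\in[-1,1]$ subject to $x\le\operatorname{sgn}(y)e^{-1/|y|}$. Near $0$ we have $V(x)=\operatorname{sgn}(x)/\log(1/|x|)$. Its derivative is integrable, but no higher power of it is.

(ii) Take disjoint closed discs $\overline\B_{r_j}(a_j)\subseteq[0,1]^2$ with $r_j=c_0/j$. Let $h(a_j+r_jv):=e^{-j}\chi(v)$ for $\|v\|<1$, with $\chi$ as in Example \ref{sharp}, and let $h:=0$ elsewhere. Then $h$ is $C^\infty$. Put $\F(x):=\{y\in[0,1]^2\mid h(y)=x\}$. Theorem \ref{main} applies to every $C^\infty$ objective. However, $a_j\in\F(e^{-j})$, while $\F(x)$ lies in the first $j-1$ discs when $x>e^{-j}$. So for $j\ge2$ the map $\F$ jumps by at least $r_j$ in Hausdorff distance at $e^{-j}$, and the sum of these jumps is infinite.
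\end{example}

\section{Application to special cases}
We now specialize the results to three settings in which admissibility is easy to check or automatic.

\subsection{Nonlinear programs}
Let $V(x)=\inf_y\{f(x,y)\mid g(x,y)\le0,\ h(x,y)=0\}$, where $h$ has $q$ components. We say that the \emph{joint} MFCQ holds at a feasible point if MFCQ holds with gradients taken in $(x,y)$. It is weaker than MFCQ for $(P_x)$.

\begin{prop}
Suppose that restricted inf-compactness holds at $\bar x$ in direction $u$ with compact set $\Omega_u$. Suppose also that one of the following holds.
\begin{itemize}
\item[(i)] The data are $C^{m+3}$, and the constraint system is metrically subregular at $(\bar x,y)$ for each $y\in S(\bar x;u)\cap\Omega_u$.
\item[(ii)] The data are smooth of order $s>\max\{m-q,0\}+2$, and the joint MFCQ holds at these points.
\end{itemize}
Then the conclusion of Theorem \ref{dir} holds.
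\end{prop}
\begin{proof}
In case (i), condition (A) holds with $d=m$. In case (ii), the joint MFCQ implies metric subregularity, and $\{h=0\}$ is locally a $C^1$ manifold of dimension $n+m-q$. So (A) holds with $d=\max\{m-q,0\}$.
\end{proof}

\subsection{Additive perturbations}
Let $\Gamma\subseteq\R^n$ be closed and $\Omega\subseteq\R^m$ compact. Both are nonempty and semialgebraic, and neither need be convex. Consider
\[
V(x)=\inf\{f(y)\mid x+P(y)\in\Gamma,\ y\in\Omega\}
\]
and the value of the penalized problem,
\[
V^\rho(x):=\min_{y\in\Omega}\big\{f(y)+\rho\dist(x+P(y),\Gamma)\big\}.
\]
The next result assumes nothing about $f$ and $P$ except smoothness.

\begin{cor}\label{add}
Let $f$ and $P$ be smooth of order $s>\max\{\dim\Gamma+\dim\Omega-n,0\}+2$. Let $U$ be open and bounded, and let $c\in\R$.
\begin{itemize}
\item[(i)] $V_c$ is mean Lipschitz on $U$.
\item[(ii)] There is $C$ such that, for all $\rho>0$,
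\[
\vol\{x\in U\cap\dom V\mid V^\rho(x)<V(x)\}\le C/\rho .
\]
\item[(iii)] For almost every $x\in\dom V$, the vector $\lambda(x):=\nabla V(x)$ exists and satisfies
\[
\lambda(x)\in N_\Gamma(x+P(y)),\qquad0\in\nabla f(y)+\nabla P(y)^T\lambda(x)+N_\Omega(y)
\]
for all $y\in S(x)$. Moreover $\int_{U\cap\dom V}\|\lambda(x)\|\,dx<\infty$.
\item[(iv)] If a random vector $\omega$ has a bounded, compactly supported density, then $x\mapsto\mathbb E\,V_c(x+\omega)$ is locally Lipschitz. If the density is also continuous, this function is $C^1$.
\end{itemize}
\end{cor}
\begin{proof}
Write the constraints as $(x+P(y),y)\in\Gamma\times\Omega$. The Jacobian of the left-hand side is invertible. So (B) holds everywhere with $d=\max\{\dim\Gamma+\dim\Omega-n,0\}$. Theorem \ref{main}, with $Y=\gph\F\cap(\overline U\times\Omega)$, gives (i). Corollary \ref{price}, with $c>\max_\Omega f$, gives (iii).

For (ii), take $c>\max_\Omega f$. It suffices to consider $\rho\ge c-\min_\Omega f$. We have
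\[
V^\rho(x)=\inf_{x'}\{V(x')+\rho\|x'-x\|\}.
\]
If $V^\rho(x)<V(x)<\infty$, there is thus a point $x'$ with $V_c(x)-V_c(x')>\rho\|x-x'\|$, and necessarily $\|x-x'\|<1$. Hence $\osc(V_c,\B_t(x))>\rho t$ for some $t<1$. Apply (i) and Proposition \ref{cons}(ii) on the $2$-neighborhood of $U$.

For (iv), the distributional gradient of the expectation is the convolution of the locally finite measure $DV_c$ with the reflected density. It is locally bounded, and it is continuous if the density is.
\end{proof}

Part (ii) is a quantitative form of the generic calmness in \cite[Section 6.4]{Clarke}, and it allows equality constraints. If the right-hand side is random with a bounded density on $U$, the probability that the problem is feasible and the penalty $\rho$ is not exact is $O(1/\rho)$. This rate is optimal. For $\min\{y\mid x-y\le0,\ y\in\{0,1\}\}$ and $\rho\ge1$, the penalty is not exact when $0<x<1/\rho$.

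\subsection{Images of smooth maps}
With a zero objective, our results concern the set of feasible parameters.

\begin{cor}
Let $F:\R^m\to\R^n$ be smooth of order $s>\max\{m-n,0\}+2$, and let $\Omega\subseteq\R^m$ be compact and semialgebraic. Then $F(\Omega)$ has finite perimeter, and
\[
\vol\{x\mid\dist(x,\bd F(\Omega))<t\}\le Ct\qquad(0<t\le1).
\]
For $m\ge n\ge2$, both conclusions can fail for every $s<m-n+2$.
\end{cor}
\begin{proof}
Apply Corollary \ref{add}(i) with $f=0$, $P=-F$, $\Gamma=\{0\}$, $c=1$ and a large ball $U$. Then $1-V_1$ is the characteristic function of $F(\Omega)$. Its oscillation on $\B_t(x)$ equals $1$ when $\dist(x,\bd F(\Omega))<t$. The two conclusions follow from Proposition \ref{cons}(iii) and (i).

In Example \ref{sharp} the image has infinite perimeter. The volume estimate fails there as well, since it would bound the difference quotients of the characteristic function in $L^1$.
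\end{proof}

Sard's theorem for such a map requires $m-n+1$ derivatives. For $m\ge n\ge2$, the threshold for the regularity of the image is thus exactly one order higher.

\begin{thebibliography}{99}
\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{BY} K. Bai, J. J. Ye, Directional subdifferential of the value function, arXiv:2211.12597, 2022.
\bibitem{BM} E. Bierstone, P. D. Milman, Semianalytic and subanalytic sets, Publ. Math. IH\'ES 67 (1988), 5--42.
\bibitem{BHP} J. Bolte, A. Hochart, E. Pauwels, Qualification conditions in semialgebraic programming, SIAM J. Optim. 28 (2018), 1867--1891.
\bibitem{BPT} J. Bolte, E. Pauwels, C. Traor\'e, The adjoint state method for parametric definable optimization without smoothness or uniqueness, arXiv:2603.26503, 2026.
\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
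\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513--534.
\bibitem{Fed} H. Federer, \emph{Geometric Measure Theory}, Springer, 1969.
\bibitem{GD} J. Gauvin, F. Dubeau, Differential properties of the marginal function in mathematical programming, Math. Programming Stud. 19 (1982), 101--119.
\bibitem{Gfr} H. Gfrerer, On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs, Set-Valued Var. Anal. 21 (2013), 151--176.
\bibitem{HJO} R. Henrion, A. Jourani, J. Outrata, On the calmness of a class of multifunctions, SIAM J. Optim. 13 (2002), 603--618.
\bibitem{JHHZ} X. Jiang, C. He, M. Hong, S. Zhang, On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem, arXiv:2605.14409, 2026.
\bibitem{Maly} J. Mal\'y, Absolutely continuous functions of several variables, J. Math. Anal. Appl. 231 (1999), 492--508.
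\bibitem{MY} W. Mao, J. J. Ye, Directional subdifferentials of the value function in Asplund spaces, arXiv:2608.20241, 2026.
\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{SR} J. E. Spingarn, R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res. 4 (1979), 425--430.
\bibitem{Vit} A. G. Vitushkin, \emph{On Multidimensional Variations} (in Russian), Gostekhizdat, Moscow, 1955.
\bibitem{Y83} Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann. 264 (1983), 495--515.
\bibitem{Y85} Y. Yomdin, Global bounds for the Betti numbers of regular fibers of differentiable mappings, Topology 24 (1985), 145--152.
\bibitem{YC} Y. Yomdin, G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.
\end{thebibliography}
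\end{document}
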